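# The Law of the Random Pareto Point in Resource Allocation with Selfish Agents: Densities for Small Steps and Almost Every Start

Claude

*Autonomous unpublished manuscript*

In the randomized coordinate descent method of Yu and Wang, randomly matched agents trade so that neither is made worse off, and simulations indicate that the process ends at a random point of the Pareto front. We study the law of this point for $M\ge3$ agents, at least two resources, and smooth strongly convex costs, assuming that the gradients of neighbours form acute angles on the relevant level set. On every connected non-bipartite network, for every sufficiently small step and almost every initial allocation, the limit has a square-integrable density on the $(M-1)$-dimensional front. For every non-optimal initial allocation, the dimension of the law tends to $M-1$ as the step tends to zero. On bipartite networks the same holds for $M-2$ of the costs, and this number cannot be improved. With large steps the law can be singular.

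## 1. Introduction and Motivation

Pairwise updates are a standard tool for large resource allocation problems with a coupling constraint [1]. Yu and Wang [2] adapted them to selfish agents by requiring that no update increase anyone's cost. Their randomized coordinate descent (RCD) method has no predetermined target: in their experiments, runs from the same allocation stop at different points of the Pareto front. They also ask whether the sampling probabilities can be designed to reduce the resulting loss of efficiency. To know what the method delivers to its users, one has to know the law of its limit.

The same question arises for Edgeworth processes in economics. The classical results concern convergence to optimality [3, 4] and which optima are accessible [5]. Cassese and Pin [6] relate network weights to the limit of a deterministic averaged flow. Dognini [7] proves a stochastic first welfare theorem and computes outcome distributions by simulation. In optimization, Camuto et al. [8] give upper bounds on the dimension of stationary laws of stochastic gradient methods. We know of no earlier result giving a density for the limit of an exchange process whose only randomness is the choice of the pair.

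There are three obstacles.

1. Each step has finitely many outcomes, and the steps shrink geometrically. The simplest law of this kind, that of $\sum\pm\lambda^n$, has a density for almost every $\lambda\in(1/2,1)$ [9] but not for all [10]. Results for specified parameters typically use arithmetic or spectral gap hypotheses [11, 12]. Smoothness of projections of self-affine measures is studied in [13].
2. Our maps are nonlinear and do not commute. They are not contractions, since they fix every Pareto optimum.
3. There may be conservation laws, and on bipartite networks there sometimes are.

We show that small steps overcome these obstacles, with no genericity or arithmetic condition on the costs, the probabilities or the step. Under Assumptions 1–3 below, Theorem 1 gives nearly full dimension from every non-optimal start. Theorem 2, the main result, gives a density from almost every start. Together with Proposition 1, it shows that an odd cycle is exactly what a network needs to guarantee such a density on the front for all admissible costs.

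The proof rearranges short pieces of the schedule so that the outcome changes by a very high power of the step. These changes are almost independent, which smooths the law at any polynomial resolution. Averaging over the initial allocation then closes the gap between nearly full dimension and a density. Rearrangements were used to bound characteristic functions on nilpotent groups in [14], and our words come from the Mal'cev and Neumann–Taylor identities [15]. The last step follows the transversality ideas of Peres and Schlag [16] and Tsujii [17].

Section 2 sets up the problem, Section 3 collects properties of the algorithm, and Section 4 proves the theorems. Section 5 gives the singular examples, and Section 6 lists what remains open. Positive constants $c,C$ depend only on the problem data unless stated otherwise, and a subscript $\alpha$ allows dependence on the step. We write $a\asymp b$ for $cb\le a\le Cb$, and $\preccurlyeq$, $\prec$ for the weak and strict componentwise orders.

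## 2. Problem Formulation

Let $M\ge3$ and $k\ge2$. Agent $i$ holds $x_i\in\mathbb R^k$, and the problem is
$$\min F(X)=(f_1(x_1),\dots,f_M(x_M))\quad\text{over}\quad \mathscr C=\Big\{X:\sum_i x_i=0\Big\}$$
in the sense of Pareto. Pairs $e=\{i,j\}$ are drawn independently with fixed probabilities $p_e$. Write $g_i=\nabla f_i(x_i)$. Fix $b\in\mathbb R^M$ such that $\mathscr L^\circ=\{X\in\mathscr C:F(X)\prec b\}$ is nonempty, and let $\mathscr L=\{X\in\mathscr C:F(X)\preccurlyeq b\}$.

*Assumption 1.* Each $f_i$ is $C^\infty$, and the eigenvalues of its Hessian lie in $[\sigma,L_f]$ with $\sigma>0$.

*Assumption 2.* The network with edge set $\mathscr E=\{e:p_e>0\}$ is connected.

*Assumption 3.* On $\mathscr L$, $g_i\cdot g_j>0$ for every edge $\{i,j\}$.

Assumption 3 holds, for example, if on $\mathscr L$ every agent has negative marginal cost for every resource. Some such condition is needed even for convergence to the front, because an agent with zero gradient never trades and can disconnect the network. We do not use the convergence theorems of [2].

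The set $\mathscr L$ is compact and convex. Let $\mathscr P$ be its set of Pareto optima. This is the zero set of the gap function of [2],
$$v(X)=\max\Big\{\sum_i\big(f_i(x_i)-f_i(y_i)\big):Y\in\mathscr C,\ F(Y)\preccurlyeq F(X)\Big\}.$$

Form a set $I$ of agents by deleting any one agent if the network is not bipartite, and one agent from each side if it is. Put
$$m=|I|\in\{M-1,M-2\},\qquad U(X)=(f_i(x_i))_{i\in I}.$$

## 3. The Randomized Coordinate Descent Method

*3.1. The RCD Algorithm.* Let $L\ge L_f$, and let $\alpha=1/L$ be the step. Orient each edge $e=(i,j)$ and set
$$d_e=g_i-\frac{g_i\cdot(g_i+g_j)}{|g_i+g_j|^2}(g_i+g_j).$$
Under Assumption 3 the multiplier in [2, Lemma 1] is never clipped, and the update is the smooth map
$$T_e:\quad x_i\mapsto x_i-\alpha d_e,\qquad x_j\mapsto x_j+\alpha d_e .$$
Since $g_i\cdot d_e=-g_j\cdot d_e=|d_e|^2$, both costs fall by at least $\alpha|d_e|^2/2$. Hence $\mathscr L$ is invariant. Put $r^2=\sum_e|d_e|^2$.

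For a word $w=e_1\cdots e_n$, write $T_w=T_{e_n}\circ\dots\circ T_{e_1}$ and $p_w=p_{e_1}\cdots p_{e_n}$. The random schedule is $\omega$, its prefix of length $n$ is $\omega|n$, and the remainder is $\omega^{(n)}$. The iterates are $X^n=T_{\omega|n}X$.

**Lemma 1.** *On $\mathscr L$ we have $v\asymp r^2$ and $v(T_eX)\le v(X)-\alpha|d_e(X)|^2$. Almost surely $X^n$ converges to some $X^\infty\in\mathscr P$, and $\Phi_\omega(X):=U(X^\infty)$ satisfies*
$$|\Phi_\omega(X)-U(X^n)|\le v(X^n).\tag{1}$$

*Proof.* By definition, $v(X)$ is at least $v(T_eX)$ plus the total gain of the trade. This gives the decrease of $v$ and, with step $1/L_f$, the bound $v\ge cr^2$.

Let $\nu_i=g_i/|g_i|$. Assumption 3 gives $|d_e|\asymp|\nu_i-\nu_j|$. If $Y\in\mathscr C$ and $F(Y)\preccurlyeq F(X)$, then strong convexity and connectedness give
$$\sum_i\frac{f_i(x_i)-f_i(y_i)}{|g_i|}\le\sum_i(\nu_i-\nu_1)\cdot(x_i-y_i)-c|X-Y|^2\le Cr^2 .$$
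So $v\le Cr^2$. Therefore $\mathbb E\,v(X^n)$ decays geometrically, and convergence follows from $|X^{n+1}-X^n|\le C\alpha v(X^n)^{1/2}$. Finally, (1) holds because $F(X^\infty)\preccurlyeq F(X^n)$. □

For the rest of Sections 3 and 4, $\alpha$ is small. Since the $d_e$ are smooth, there is $C_1\ge1$ with
$$r(T_eX)\ge e^{-C_1\alpha}r(X),\qquad\|DT_e(X)^{-1}\|\le e^{C_1\alpha}.\tag{2}$$

Cut the schedule into blocks of length $|\mathscr E|$. The state moves by $O(\alpha r)$ during a block, so a block containing every edge multiplies $v$ by at most $1-c\alpha$. Chernoff's bound for the number of such blocks gives $c_1\in(0,1)$ and a random time $\tau(\omega)$ with
$$\mathbb P(\tau>n)\le Ce^{-cn},\qquad v(X^n)\le e^{-c_1\alpha n}v(X)\quad(n\ge\tau,\ X\in\mathscr L).\tag{3}$$

*3.2. The Algorithm near the Pareto Front.* At $P\in\mathscr P$ we have $g_i=a_i\nu$, with $a_i\asymp1$ and a common unit vector $\nu$. For $P,P'\in\mathscr P$ and $\Delta=F(P')-F(P)$, convexity gives
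$$\sum_i\Delta_i/a_i(P)\ \ge\ 0\ \ge\ \sum_i\Delta_i/a_i(P').\tag{4}$$
Thus the front $F(\mathscr P)$ is a Lipschitz graph over any $M-1$ coordinates. For non-bipartite networks, a density for $\Phi_\omega(X)$ is therefore a density on the front.

Fix $P$. Let $H_i$ be the Hessians there, let $\Pi$ be the projection onto $\nu^\perp$, and let $\kappa_e=a_ia_j/(a_i+a_j)$. Differentiation gives
$$\ell_e(\xi):=Dd_e(P)\xi=\kappa_e\Pi\big(H_i\xi_i/a_i-H_j\xi_j/a_j\big).$$
So $A_e:=DT_e(P)=\mathrm{Id}-\alpha N_e$, where $N_e\xi$ has blocks $\ell_e(\xi)$ at $i$ and $-\ell_e(\xi)$ at $j$. Put $A_w=DT_w(P)$.

Give $\mathscr C$ the inner product $\langle\xi,\xi'\rangle=\sum_i\xi_i^TH_i\xi_i'/a_i$, which is uniformly equivalent to the Euclidean one, and put $E(\xi)=\langle\xi,\xi\rangle/2$. Norms and orthogonality in the linearized system refer to this product. We have
$$\langle\xi',N_e\xi\rangle=\ell_e(\xi')\cdot\ell_e(\xi)/\kappa_e .$$
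These formulas yield three facts.

- $N_e$ is symmetric and positive semidefinite, so $\|A_e\|\le1$. Its range consists of the vectors with blocks $(z,-z)$ at $(i,j)$, where $z\perp\nu$.
- The ranges span $\mathscr Y=\{y\in\mathscr C:y_i\perp\nu\text{ for all }i\}$, and $\sum_eN_e$ is uniformly positive definite on $\mathscr Y$.
- If $e,e'$ are adjacent edges, then $N_{e'}$ is injective on the range of $N_e$.

After decreasing $c_1$, the argument for (3) also gives $|A_{\omega|n}y|^2\le e^{-c_1\alpha n}|y|^2$ for $y\in\mathscr Y$ and $n\ge\tau$.

The Taylor expansion of $F-F\circ T_e$ at $P$ starts with an $\mathbb R^M$-valued quadratic form $q_e$. Its component at each endpoint $i$ of $e$ is $\alpha|\ell_e|^2-\frac{\alpha^2}2\ell_e^TH_i\ell_e\ge0$, and its other components vanish. Direct expansion gives
$$\sum_iq_{e,i}/a_i=E-E\circ A_e.\tag{5}$$

Let $\mathscr Q$ be the space of $\mathbb R^M$-valued quadratic forms on $\mathscr Y$, and write $Q(y,\eta)$ for the polarization of $Q$. Define affine maps of $\mathscr Q$ by
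$$S_eQ=q_e+Q\circ A_e,\qquad S_w=S_{e_1}\cdots S_{e_n}.$$
Then $S_wQ=Q_w+Q\circ A_w$, where $Q_w$ is the leading term of $F-F\circ T_w$ at $P$. This term depends only on the $\mathscr Y$-component of the displacement. By (5), $Q_\omega=\lim_n Q_{\omega|n}$ exists for every schedule, and $\|Q_w\|,\|Q_\omega\|\le C$.

**Lemma 2.** *Fix $N$ and $q$. For all small $\alpha$ there is a random variable $B(\omega)$ with $\mathbb EB^q<\infty$ that bounds the $C^N(\mathscr L)$ norms of $\Phi_\omega$ and of all $T_{\omega|n}$ and $U\circ T_{\omega|n}$, $n\ge0$.*

*Proof.* Constants here may depend on $N$. Take $P=X^\infty$. By (3), $\alpha\sum_n|X^n-P|\le C(1+\alpha\tau)$. In the norm attached to $P$, we have $\|DT_e(X^n)\|\le1+C\alpha|X^n-P|$. So every product of consecutive Jacobians along the trajectory has norm at most $Ce^{C\alpha\tau}$.

The $j$th derivative of $X^{n+1}$ equals $DT_e(X^n)D^jX^n$ plus a polynomial in lower derivatives with bounded coefficients. Induction on $j$ gives
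$$\|T_{\omega|n}\|_{C^{2N}}\le C(n+1)^Ce^{C\alpha\tau}.$$
For $n\ge\tau$, the increment $h_n=T_{\omega|n+1}-T_{\omega|n}$ has supremum at most $Ce^{-c_1\alpha n/2}$. Apply the interpolation inequality $\|h_n\|_{C^N}^2\le C\|h_n\|_{C^0}\|h_n\|_{C^{2N}}$ and sum over $n\ge\tau$. The maps converge in $C^N$, and we may take $B=C_\alpha(1+\tau)^Ce^{C\alpha\tau}$. By (3), $\mathbb EB^q<\infty$ for small $\alpha$. □

## 4. Analysis of the Limit Law

*4.1. Limit Law: Absence of Conserved Quantities.* Put $\gamma_e=\kappa_e(\mathbf 1_i+\mathbf 1_j)\in\mathbb R^M$ and $(G_eQ)(y)=2Q(y,N_ey)$. Then
$$S_e=\mathrm{Id}+\alpha Y_e+O(\alpha^2),\qquad Y_e(Q)=-G_e(Q-\gamma_eE).$$
The $G_e$ are symmetric for the Hilbert–Schmidt product, and $\sum_eG_e$ is positive definite.

Regard affine maps and affine vector fields on $\mathscr Q$ as matrices on $\mathscr Q\oplus\mathbb R$. A *bracket of depth $j$* is a commutator $[Y_{e_1},[Y_{e_2},\dots,Y_{e_j}]]$. Let $\mathfrak g$ be the Lie algebra generated by the $Y_e$, and let $V\subset\mathscr Q$ be the space of constant fields in $\mathfrak g$. Let $d_0$ be the dimension of the space of all affine fields.

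We use the following result [18, Theorem 10]. If a finite-dimensional reductive Lie algebra in characteristic zero acts semisimply on a finite-dimensional space with no nonzero invariant vector, then all its cohomology groups with these coefficients vanish.

**Lemma 3.** *(a) For every $J\ge1$, $V$ lies in the span of the brackets of depths $J,\dots,J+d_0$.*

*(b) For all nonzero $y\in\mathscr Y$ and $\theta\in\mathbb R^m$, there is a unit vector $\eta\in\mathscr Y$ such that*
$$\Psi(Q)=\big(Q(y)_I,\ \theta\cdot Q(y,\eta)_I\big)$$
*maps $V$ onto $\mathbb R^{m+1}$.*

*Proof.* (a) For $Z\in V$ we have $[Y_e,Z]=-G_eZ$. So $V$ is invariant under the $G_e$, and $V=(\sum_eG_e)^JV$ lies in the span of the brackets of depth at least $J$. The spans of depths $J,\dots,J+i$ increase with $i$, and they stay constant once two consecutive ones agree. This happens by $i=d_0$.

(b) *Step 1: an invariant affine space.* The linear parts of the fields in $\mathfrak g$ form a Lie algebra isomorphic to $\mathfrak g/V$ and closed under transposition. It is therefore reductive and acts semisimply on $\mathscr Q/V$. There is no nonzero invariant vector, because $\sum_e G_e$ is invertible.

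The map $Y\mapsto Y(0)\bmod V$ is a cocycle, hence a coboundary. So some $Q_0$ satisfies $Y(Q_0)\in V$ for all $Y\in\mathfrak g$. Thus $Q_0+V$ is invariant under the flow of each $Y_e$, and under its limit at infinite time,
$$\Gamma_eQ=\gamma_e(E-E\circ\Pi_e)+Q\circ\Pi_e .$$
Here $\Pi_e$ is the orthogonal projection of $\mathscr Y$ onto $\ker N_e$.

*Step 2: an element of $V$.* Let $e,e'$ be distinct adjacent edges. Apply $\Pi_e,\Pi_{e'},\Pi_e,\dots$ in turn to $y$, and let $h_1(y)$ be the total decrease of $E$ at the steps $\Pi_e$. Define $h_2(y)$ in the same way for the order $\Pi_{e'},\Pi_e,\Pi_{e'},\dots$, and put $h=h_1-h_2$. The two sequences of projections have the same limit, so
$$\lim_n(\Gamma_e\Gamma_{e'})^nQ_0-\lim_n(\Gamma_{e'}\Gamma_e)^nQ_0=(\gamma_e-\gamma_{e'})h\in V .$$

The quadratic form $h$ vanishes on $\ker N_e$ and on $\ker N_{e'}$. It is positive definite on the range of $N_e$, where $h_1=E$ and $h_2\le E\circ\Pi_{e'}<E$.

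Let $\mathscr U$ be the sum of the two ranges, which has dimension $2(k-1)$. It is the direct sum of its intersections with the two kernels. Changing the sign of one summand changes the sign of $h$. Hence $h$ has $k-1$ positive and $k-1$ negative directions on $\mathscr U$, and is nondegenerate there.

*Step 3: passing to every $y$.* Let $W$ be the smallest space of scalar forms that contains $h$ and is invariant under $G_a$ for every edge $a$. Then $(\gamma_e-\gamma_{e'})W\subset V$, and $W$ is invariant under composition with $\exp(tN_a)$ for all real $t$. Consequently
$$K_1=\{y\ne0:h'(y)=0\text{ for all }h'\in W\},\qquad K_2=\big\{y\neq0:\dim\{h'(y,\cdot):h'\in W\}\le1\big\}$$
are closed cones in $\mathscr Y\setminus\{0\}$, invariant under all $\exp(tN_a)$.

A nonempty cone with these properties meets the range of every $N_a$. Indeed, if it contains $y$ with $N_ay\ne0$, then normalizing $\exp(tN_a)y$ as $t\to+\infty$ gives a point in the range of $N_a$. We can then pass to any adjacent edge.

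It follows that $K_1$ is empty, since $h>0$ on the range of $N_e$. If $K_2$ were nonempty, it would contain some $y'$ in the range of $N_{e'}$. It would then contain the nonzero vector $y=\Pi_ey'=\lim_{t\to-\infty}\exp(tN_e)y'$, which lies in $\mathscr U\cap\ker N_e$. The functional $h(y,\cdot)$ is nonzero and vanishes at $y$, while some $h'(y,\cdot)$ does not vanish at $y$. These two are independent, a contradiction.

Thus for every $y\ne0$ there are $h',h''\in W$ with
$$h'(y)\ne0,\qquad h''(y)=0,\qquad h''(y,\cdot)\ne0 .$$

*Step 4: the network.* The vectors $(\gamma_e-\gamma_{e'})_I$, over adjacent pairs, span $\mathbb R^m$. To see this, let $\theta'$ be orthogonal to them, and extend it by zero outside $I$. Then $\kappa_e(\theta'_i+\theta'_j)$ equals a constant $\lambda$ on all edges. So $\theta_i'-\lambda/a_i$ takes opposite values at the two ends of every edge.

If there is an odd cycle, these values all vanish, and the deleted agent forces $\lambda=0$. In the bipartite case, the deleted agents $i,j$ force $\lambda(1/a_i+1/a_j)=0$. In both cases $\theta'=0$.

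The forms $h'$ now show that $Q\mapsto Q(y)_I$ maps $V$ onto $\mathbb R^m$. Choose adjacent $e,e'$ with $\theta\cdot(\gamma_e-\gamma_{e'})_I\ne0$, and choose $\eta$ with $h''(y,\eta)\ne0$. Then $\Psi((\gamma_e-\gamma_{e'})h'')$ spans the last coordinate axis. □

*4.2. Limit Law: Linearized Case.* Take noncommuting variables $z_e$. To a word $w=e_1\cdots e_n$ associate the formal series $\overline w=\exp(z_{e_1})\cdots\exp(z_{e_n})$.

**Lemma 4** (cf. [15]). *For each $j\ge2$ there is a finite set $\mathscr W_j$ of pairs $(w,w')$ of distinct words, with $w'$ a rearrangement of $w$, such that*
$$\overline{w'}\,\overline w^{\,-1}=\exp(Z_j+Z_{j+1}+\cdots),$$
*where $Z_i$ is a homogeneous Lie polynomial of degree $i$. The terms $Z_j$ span all such polynomials of degree $j$, and every edge occurs in some pair.*

*Proof.* The logarithm is a Lie series by the Baker–Campbell–Hausdorff formula, and its lowest term is that of $\overline{w'}-\overline w$. For $j=2$, take all pairs $(ee',e'e)$ with $e\neq e'$.

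Given $(w,w')\in\mathscr W_j$, form $(waw',w'aw)$, where $a$ is an edge or the empty word. Let $\Delta=\overline{w'}-\overline w$, and let $z_w$ be the sum of the variables of $w$. Then
$$\overline{w'aw}-\overline{waw'}=\Delta\,\overline{aw}-\overline{wa}\,\Delta=[Z_j,z_a+z_w]+\text{higher terms}.$$
Subtracting the case of empty $a$ shows that the new leading terms span all $[Z_j,z_a]$. □

The next lemma is the central estimate. Its loss $\alpha^{-C_0}$ does not depend on the resolution $\alpha^K$.

**Lemma 5.** *There is $C_0$ such that the following holds for each $K$, once $\alpha$ is small enough in terms of $K$. For every $P\in\mathscr P$ and all unit vectors $y\in\mathscr Y$ and $\theta\in\mathbb R^m$, there is a unit vector $\eta\in\mathscr Y$ such that*
$$\mathbb P\big(\Psi(Q_\omega)\in\mathscr R\big)\le\alpha^{-C_0}\operatorname{vol}(\mathscr R)$$
*for every axis-parallel box $\mathscr R\subset\mathbb R^{m+1}$ with sides at least $\alpha^K$.*

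*Proof.* We may take $K\ge d_0+6$ to be an integer. The constants $c,C$ may depend on $K$. Consider an integer $J\in[d_0+6,K]$ and a frequency $t\in\mathbb R^{m+1}$ with
$$\alpha^{-(J+d_0)}\le|t|\le\alpha^{-(J+d_0+1)},\qquad\text{so that}\quad|t|\alpha^{2J}\le\alpha^5 .$$
We show that $\mathbb E\exp(\mathrm i\,t\cdot\Psi(Q_\omega))$ is uniformly smaller than any power of $\alpha$. Substitute $z_e=\log S_e=\alpha Y_e+O(\alpha^2)$, and take brackets in the $z_e$ from now on.

*Step 1: choice of $\eta$.* Take $\eta$ from Lemma 3. For every unit $t'$ and every $Q$, some bracket $Y$ of the $Y_e$ with depth in $[J,J+d_0]$ has $t'\cdot\Psi(Y(Q))\ne0$. For $Q$ in a fixed ball, compactness gives a positive lower bound. The bound survives small changes of $P,y,\theta,\eta$ and of the generators. By a finite cover of the compact set of triples $(P,y,\theta)$, we can therefore choose $\eta$ so that, for every schedule $\omega$, some bracket $Y$ of the $z_e$ with depth in $[J,J+d_0]$ satisfies
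$$|t\cdot\Psi(Y(Q_\omega))|\ge c|t|\alpha^{J+d_0}\ge c.\tag{6}$$

*Step 2: independent switches.* Let $n_0=2\lceil\alpha^{-2}\rceil$. Cut the first $n_0$ positions, apart from a bounded remainder, into consecutive slots. Assign the pairs in $\mathscr W_J\cup\dots\cup\mathscr W_{2J-1}$ to the slots cyclically, each slot having the length of its words. A slot is *open* if $\omega$ shows $w$ or $w'$ there.

Condition on the set of open slots and on all letters outside them. Since $p_w=p_{w'}$, the remaining randomness consists of independent fair bits $\zeta_o$, one for each open slot $o$, with $\zeta_o=1$ meaning $w'$. Let $\omega_0$ be the schedule with all bits zero.

Put $l=\lceil\log^2(1/\alpha)\rceil$. Except with probability $Cn_0e^{-cl}$, which is smaller than any power of $\alpha$, every interval of $l$ positions in $[1,n_0]$ contains an open slot of each type. Assume this. Each such interval of $\omega_0$ contains every edge, so on $\mathscr Y$ its matrix $\mathrm{Id}-\alpha\sum N_e+O(\alpha^2l^2)$ has norm at most $1-c\alpha$. Hence, on $\mathscr Y$,
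$$\|A_{\omega_0|n}\|\le e^{-c/(\alpha l)}\qquad(n\ge\alpha^{-2}).\tag{7}$$

An open slot contributes the factor $S_w+\zeta_o(S_{w'}-S_w)$, where $\|S_{w'}-S_w\|\le C\alpha^J$. The matrices of all words are uniformly bounded. Expanding the product gives
$$t\cdot\Psi(Q_\omega)=\text{const}+\sum_o b_o\zeta_o+\rho(\zeta),$$
where $\rho$ is a multilinear polynomial whose coefficients have absolute sum at most
$$C|t|\sum_{u\ge2}(Cn_0\alpha^J)^u\le C\alpha\le1 .$$
This coefficient norm is submultiplicative on functions of bits, so $e^{\mathrm i\rho}$ has norm at most $3$. For a set $O$ of slots,
$$\Big|\mathbb E\,e^{\mathrm i\sum b_o\zeta_o}\prod_{o\in O}\zeta_o\Big|=2^{-|O|}\prod_{o\notin O}|\cos(b_o/2)| .$$
Since $\cos(b_o/2)\ge1/2$ when $|b_o|\le1$, the conditional characteristic function has modulus at most
$$3\exp\Big(-c\sum_{|b_o|\le1}b_o^2\Big).\tag{8}$$

*Step 3: many switches have a useful size.* For an affine field $Y$, define
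$$\lambda_n(Y)=t\cdot\Psi\big(Y(Q_{\omega_0^{(n)}})\circ A_{\omega_0|n}\big).$$
Then $|\lambda_n(Y)|\le C|t|\,\|A_{\omega_0|n}\|^2\|Y\|$. If the next letter is $e$, then $\lambda_{n+1}(Y)=\lambda_n(S_eYS_e^{-1})$.

Let $\mu_j(n)$ be the maximum of $|\lambda_n|$ over brackets of depth $j$, for $J\le j<2J$. Expanding $\exp(\operatorname{ad}z_e)$ shows that, for $Y$ of depth $j$,
$$|\lambda_{n+1}(Y)-\lambda_n(Y)|\le C\Big(\alpha^5+\sum_{j<i<2J}\mu_i(n)\Big).\tag{9}$$
An open slot of type $(w,w')\in\mathscr W_j$ that starts just after position $n$ has $b_o=\lambda_n(S_{w'}S_w^{-1}-\mathrm{Id})$. By Lemma 4,
$$|b_o-\lambda_n(Z_j)|\le C\Big(\alpha^5+\sum_{j<i<2J}\mu_i(n)\Big).\tag{10}$$

Set $\varepsilon_j=\alpha^{4^{j-2J}}$, so that $\varepsilon_{j+1}=\varepsilon_j^4$. Let $\bar n$ be the last time at which $\mu_j\ge\varepsilon_j$ for some $j$. Time zero qualifies by (6), and $\bar n<\alpha^{-2}$ by (7). Take the largest such $j$ at time $\bar n$.

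For all $n\ge\bar n$, the right sides of (9) and (10) are at most $C\varepsilon_j^4$. Since $\mu_j(\bar n+1)<\varepsilon_j$, we get $\mu_j(\bar n)\asymp\varepsilon_j$. By the spanning property, some type in $\mathscr W_j$ has $|\lambda_{\bar n}(Z_j)|\asymp\varepsilon_j$. By (9), this remains true for the next $\varepsilon_j^{-5/2}\le\alpha^{-1}$ positions.

These positions contain at least $c\varepsilon_j^{-5/2}/l$ open slots of that type, each with $|b_o|\asymp\varepsilon_j$. The sum in (8) is thus at least $c\varepsilon_j^{-1/2}/l\ge\alpha^{-c}$. This proves the required decay.

*Step 4: boxes.* The admissible values of $J$ cover $\alpha^{-(2d_0+6)}\le|t|\le\alpha^{-K-1}$. Esseen's inequality [19] bounds the probability of a box with sides $\rho_i$ by a constant times its volume times the integral of the modulus of the characteristic function over $\{|t_i|\le1/\rho_i\}$. The lemma follows with $C_0=(2d_0+6)(m+1)+1$. □

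*4.3. Limit Law: Dimension from Every Start.* We now apply Lemma 5 to the nonlinear algorithm, one stage at a time.

**Lemma 6.** *Fix $\varepsilon\in(0,1)$. For all small $\alpha$ there are an integer $n_*\ge1$ and $\bar v>0$ with the following property. Let $X\in\mathscr L$ satisfy $0<v(X)\le\bar v$, let $w=\omega|n_*$, and let $X'=T_wX$. For $u\in\mathbb R^m$, a unit vector $\theta\in\mathbb R^m$ and a covector $\pi$ on $\mathscr C$, define*
$$\mathscr A=\{|U(X')-u|\le2v(X')\},\qquad\mathscr B=\{|\theta^TD(U\circ T_w)(X)-\pi|\le\alpha^{-1}v(X')^{1/2}\}.$$
*Then*
$$\mathbb E\Big[\mathbf 1_{\mathscr A}\Big(\frac{v(X)}{v(X')}\Big)^{m-\varepsilon}\Big]\le1,\qquad\mathbb E\Big[\mathbf 1_{\mathscr A\cap\mathscr B}\Big(\frac{v(X)}{v(X')}\Big)^{m-\varepsilon}\Big]\le e^{-c_1\alpha n_*/2}.$$

*Proof.* Put $K=(C_0+3)/(c_1\varepsilon)$ and $n_*=\lceil K\alpha^{-1}\log(1/\alpha)\rceil$. Running through the edges cyclically from $X$ leads to a point $P\in\mathscr P$ with $|X-P|\le Cv(X)^{1/2}$. Let $y$ be the $\mathscr Y$-component of $X-P$. Since $d_e(X)=\ell_e(y)+O(v(X))$, we have $|y|^2\asymp v(X)$ when $\bar v$ is small.

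Put $\hat y=y/|y|$ and $\beta_w=|A_w\hat y|^2$. Then $\beta_w\ge e^{-C\alpha n_*}\ge\alpha^{C'K}$. For $\bar v$ small in terms of $\alpha$ and $K$, Taylor's theorem gives $v(X')\asymp\beta_w|y|^2$ and
$$U(X)-U(X')=Q_w(y)_I+O_\alpha(|y|^3),$$
$$D(U-U\circ T_w)(X)\eta=2Q_w(y,\eta)_I+O_\alpha(|y|^2).$$
Here $\eta$ is supplied by Lemma 5 for $P,\hat y,\theta$ and the exponent $C'K$. Moreover $Q_\omega-Q_w=Q_{\omega^{(n_*)}}\circ A_w$. So replacing $Q_w$ by $Q_\omega$ changes the value at $\hat y$ by $O(\beta_w)$, and the value at $(\hat y,\eta)$ by $O(\beta_w^{1/2})$.

Suppose $\beta/2<\beta_w\le\beta$. On $\mathscr A$, the vector $Q_\omega(\hat y)_I$ is within $C\beta$ of a deterministic point. On $\mathscr B$, the last coordinate of $\Psi(Q_\omega)$ is within $C\alpha^{-1}\beta^{1/2}$ of a deterministic number, and in any case this coordinate is bounded. By Lemma 5, the parts of $\mathscr A$ and $\mathscr A\cap\mathscr B$ in this range of $\beta_w$ have probabilities at most $\alpha^{-C_0-2}\beta^m$ and $\alpha^{-C_0-2}\beta^{m+1/2}$.

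Multiply by $C\beta^{-(m-\varepsilon)}$ and sum over $\beta=2^{-i}e^{-c_1\alpha n_*}$, $i\ge0$. By the choice of $K$, the sums are at most $C_\varepsilon\alpha$ and $C_\varepsilon\alpha e^{-c_1\alpha n_*/2}$. The remaining event $\beta_w>e^{-c_1\alpha n_*}$ implies $\tau>n_*$, and contributes at most $Ce^{-cn_*+C\alpha n_*}$. Both claims follow for small $\alpha$. □

**Theorem 1.** *Let Assumptions 1–3 hold and let $\varepsilon\in(0,1)$. For every sufficiently large $L$ there is $C_L$ such that*
$$\mathbb P\big(|\Phi_\omega(X)-u|\le\rho\big)\le C_L\big(\rho/v(X)\big)^{m-\varepsilon}$$
*for all $X\in\mathscr L\setminus\mathscr P$, $u\in\mathbb R^m$ and $\rho>0$. In particular, the law of $\Phi_\omega(X)$ gives no mass to sets of Hausdorff dimension less than $m-\varepsilon$.*

*Proof.* Divide time into stages of length $n_*$, and put $v_j=v(X^{jn_*})$. By (2), there is $\kappa\in(0,1)$, depending on $\alpha$ and $n_*$, with $\kappa v_j\le v_{j+1}\le v_j$. We may assume $\rho/\kappa<\min(\bar v,v(X))$, since otherwise the bound is trivial for large $C_L$.

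Let $j_0$ and $j_1$ be the first indices with $v_j\le\bar v$ and with $v_j\le\rho/\kappa$, respectively. Then $j_0\le j_1$, $v_{j_0}\ge c_\alpha v(X)$ and $v_{j_1}\ge\rho$. By Lemma 6,
$$\mathscr M_j=v_j^{-(m-\varepsilon)}\prod_{j_0<i\le j}\mathbf 1\{|U(X^{in_*})-u|\le2v_i\}$$
is a nonnegative supermartingale from time $j_0$ on.

If $|\Phi_\omega(X)-u|\le\rho$, then by (1) all indicators up to $j_1$ equal one, so $\mathscr M_{j_1}\ge(\kappa/\rho)^{m-\varepsilon}$. Optional stopping and Markov's inequality give the bound. The last assertion is the mass distribution principle. □

*4.4. Limit Law: Existence of a Density.* Prescribing a derivative of the limit as well as its value costs an additional power. This power is independent of $\varepsilon$ and $\alpha$, namely
$$s=c_1/(64C_1).$$

**Lemma 7.** *Fix $\varepsilon\in(0,1)$. For all small $\alpha$ and every compact $\Omega\subset\mathscr L^\circ\setminus\mathscr P$,*
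$$\mathbb P\big(|\Phi_\omega(X)-u|\le\delta,\ |\theta^TD\Phi_\omega(X)-\pi|\le\delta^{1/4}\big)\le C_{\alpha,\Omega}\,\delta^{m-\varepsilon+s}$$
*for all $X\in\Omega$, $\delta\in(0,1)$, $u$, $\pi$ and unit $\theta$.*

*Proof.* We may assume that $\delta$ is small in terms of $\alpha$ and $\Omega$. Let $n_1=\log(1/\delta)/(16C_1\alpha)$. By (2), for $n\le n_1$ we have $v(X^n)\ge c_\Omega\delta^{1/8}$, and the derivative condition implies
$$|\theta^TD\Phi_{\omega^{(n)}}(X^n)-\pi_n|\le\delta^{3/16},\qquad\pi_n=\pi\,(DT_{\omega|n}(X))^{-1}.\tag{11}$$
The covector $\pi_n$ depends only on the first $n$ letters.

By (3) and Lemma 2 with $N=3$, outside an event of probability $O_\alpha(\delta^{m+1})$ we have $\tau\le n_1/2$ and $B(\omega^{(n)})\le\delta^{-s}$ for all $n\le n_1$. Assume this. Then $v(X^n)\le C\delta^{2s}$ for $n\ge n_1/2$.

Consider a stage with word $w$ that runs from time $n$ to time $n'$ inside $[n_1/2,n_1]$. Put $v'=v(X^{n'})$ and $H=U-\Phi_{\omega^{(n')}}$. The ball of radius $\sqrt{v'}$ about $X^{n'}$ lies in $\mathscr L$, because trajectories from $\Omega$ stay in a compact subset of $\mathscr L^\circ$. On this ball $|H|\le Cv'$, by (1) and the Lipschitz continuity of $r$. A central difference gives
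$$\|DH(X^{n'})\|\le C\sqrt{v'}+C\delta^{-s}v'\le C\sqrt{v'} .$$
Also $\|DT_w(X^n)\|\le C$, since $X^n$ is within $C\delta^s$ of $\mathscr P$. These constants do not depend on $\alpha$. As $\Phi_{\omega^{(n)}}=U\circ T_w-H\circ T_w$, (11) implies the event $\mathscr B$ of Lemma 6 for this stage, with covector $\pi_n$.

Now use the supermartingale of Theorem 1 with $\rho=\delta$. For each stage after $j_0$ that lies in $[n_1/2,n_1]$, multiply it by $\mathbf 1_{\mathscr B}\,e^{c_1\alpha n_*/2}$. By Lemma 6 it remains a supermartingale. On the event under consideration, all stages in this interval lie between $j_0$ and $j_1$, and there are at least $n_1/(2n_*)-2$ of them. The stopped value gains a factor of at least $c_\alpha e^{c_1\alpha n_1/4}=c_\alpha\delta^{-s}$, which proves the claim. □

**Theorem 2.** *Let Assumptions 1–3 hold. There is $L_0$ such that, for every $L\ge L_0$ and Lebesgue-almost every initial allocation $X\in\mathscr L$, the final costs $(f_i(x_i^\infty))_{i\in I}$ have a joint density in $L^2(\mathbb R^m)$. In particular, if the network has an odd cycle, then $F(X^\infty)$ has a square-integrable density with respect to surface measure on the Pareto front.*

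*Proof.* Take $\varepsilon=s/10$. Fix $\alpha$ small enough for Theorem 1, for Lemma 7, and for Lemma 2 with $N=2m+3$ and $q=40(m+1)$. Fix a compact set $\Omega\subset\mathscr L^\circ\setminus\mathscr P$. Constants may now depend on $\alpha$ and $\Omega$.

Let $\varphi_X(t)=\mathbb E\,e^{\mathrm i t\cdot\Phi_\omega(X)}$. Take $R$ large, $\delta=R^{-1/5}$ and $X_0\in\Omega$. Let $\psi\ge0$ be a rescaled smooth bump, equal to one within distance $\delta^2$ of $X_0$ and supported within distance $2\delta^2$. We claim that
$$\int\psi(X)\int_{R\le|t|\le2R}|\varphi_X(t)|^2\,dt\,dX\le CR^{-s/10}\int\psi.\tag{12}$$

Given (12), cover $\Omega$ by such balls with bounded overlap and sum over dyadic $R$. This shows that $\varphi_X\in L^2$ for almost every $X\in\Omega$, and Plancherel's theorem gives the density. The set $\mathscr L\setminus\mathscr L^\circ$ is null. So is $\mathscr P$, since the maps $\nabla f_i$ are diffeomorphisms and parallel pairs of vectors form a null set. Exhausting $\mathscr L^\circ\setminus\mathscr P$ by compact sets then proves the theorem.

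*Step 1: decomposition by prefixes.* Let $w(\omega)$ be the shortest prefix with $v(T_wX_0)\le\delta$. Summing over these prefixes gives $\varphi_X=\sum_wp_w\varphi_{T_wX}$. Put $u_w=U(T_wX_0)$ and $\Lambda_w=D(U\circ T_w)(X_0)$.

Call $\omega$ *good* if $B(\omega)\le\delta^{-1/8}$. This fails with probability at most $CR^{-m-1}$. Call $w$ good if it equals $w(\omega)$ for some good $\omega$.

Let $\omega$ be good and $w=w(\omega)$. On the ball of radius $\delta^{5/8}$ about $X_0$, the map $\Phi_\omega-U\circ T_w$ is $O(\delta)$ by (1), and its second derivatives are $O(\delta^{-1/8})$. Its derivative at $X_0$ is therefore $O(\delta^{3/8})$. Hence, for $X\in\operatorname{supp}\psi$,
$$|\Phi_\omega(X)-u_w|\le2\delta,\qquad\|D\Phi_\omega(X)-\Lambda_w\|\le C\delta^{3/8},\qquad v(T_wX)\ge c\delta.\tag{13}$$
The last bound uses (2), the minimality of $w$, and the Lipschitz bound on $T_w$.

Cover the frequency shell by rescaled smooth bumps $\chi\ge0$ of diameter $O(R\delta)$, with bounded overlap and with sum at least one on the shell. For a given $\chi$, let $\theta$ be the direction of its centre. Call two good words *linked* if
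$$|u_w-u_{w'}|\le5\delta\quad\text{and}\quad|\theta^T(\Lambda_w-\Lambda_{w'})|\le\delta^{1/3}.$$
We expand $\iint\psi\chi|\varphi_X|^2$ as a double sum over $w,w'$.

*Step 2: linked pairs.* If $\omega'$ is good and $w(\omega')$ is linked to $w$, then by (13) it satisfies the conditions of Lemma 7 at $X_0$, with $u=u_w$, $\pi=\theta^T\Lambda_w$ and $7\delta$ in place of $\delta$. So the words linked to $w$ have total probability at most $C\delta^{m-\varepsilon+s}$. By $2ab\le a^2+b^2$, linked pairs contribute at most
$$C\delta^{m-\varepsilon+s}\sum_{w\text{ good}}p_w\iint\psi\chi\,|\varphi_{T_wX}|^2 .$$

For any probability law, the integral of the squared modulus of its characteristic function over $|t|\le3R$ is at most $CR^m$ times the largest mass of a ball of radius $1/R$. Summing over $\chi$ and using Theorem 1 and (13), the total contribution is at most
$$C\delta^{m-\varepsilon+s}R^m(R\delta)^{-(m-\varepsilon)}\int\psi=C\delta^sR^\varepsilon\int\psi=CR^{-s/10}\int\psi .$$

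*Step 3: the other pairs.* Their contribution is the expectation, over independent $\omega,\omega'$ whose prefixes are not linked, of
$$\iint\psi(X)\chi(t)\,e^{\mathrm it\cdot\Delta(X)}\,dt\,dX,\qquad\Delta=\Phi_\omega-\Phi_{\omega'} .$$
Schedules that are not good contribute $O(R^{-m-1})\int\psi\int\chi$. For good schedules there are two cases.

- If $|u_w-u_{w'}|>5\delta$, then $|\Delta|\ge\delta$ on $\operatorname{supp}\psi$. Each integration by parts in $t$ gains a factor $C(R\delta^2)^{-1}\le CR^{-1/2}$.
- Otherwise, (13) gives a fixed direction in $\mathscr C$ along which the derivative of $t\cdot\Delta$ has modulus at least $cR\delta^{1/3}$ throughout the support. The higher derivatives, up to order $2m+3$, are $O(R\delta^{-1/8})$. Each integration by parts in this direction gains a factor $CR^{-1}\delta^{-7/3}\le CR^{-1/2}$.

After $2m+2$ integrations, both cases give $O(R^{-m-1})\int\psi\int\chi$. The sum over $\chi$ is $O(R^{-1})\int\psi$. This proves (12). □

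For analytic costs, including the quadratics simulated in [2], a localized statement holds without Assumption 3.

**Corollary 1.** *Let Assumptions 1 and 2 hold with real analytic $f_i$. Let $\mathscr K$ be a compact set of Pareto optima at which no gradient vanishes. For every sufficiently large $L$ and almost every start in $\mathscr C$, the law of $U(X^\infty)$ for the algorithm of [2], restricted to the event that the iterates converge to a point of $\mathscr K$, is absolutely continuous.*

*Proof.* At $P\in\mathscr K$ the gradients are positive multiples of one another. The level sets $\{F\preccurlyeq F(P)+\beta\mathbf 1\}$ shrink to $P$ as $\beta\downarrow0$, so they satisfy Assumption 3 for small $\beta$. Finitely many of their interiors cover $\mathscr K$. Theorem 2 applies to these sets outside a null set $\mathscr N$.

Where $g_i+g_j\ne0$, the update of [2] agrees with one of three analytic maps, whose trade vectors are $d_e$, $g_i$ and $-g_j$. This domain is connected, since its complement is a submanifold of codimension $k\ge2$. For large $L$, the three Jacobians are nonzero at $P$, and hence almost everywhere. So preimages of null sets are null, and for almost every $X$ no $T_wX$ lies in $\mathscr N$. Apply the Markov property at the first entrance into the cover. □

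## 5. Singular Examples

The conclusion about the front can fail if either the odd cycle or the small step is dropped.

**Proposition 1.** *Let the network be bipartite, and let the costs be quadratics with a common Hessian that satisfy Assumptions 1–3. For every $L\ge L_f$ and every start in $\mathscr L$, the law of $F(X^\infty)$ is carried by a set of dimension at most $M-2$.*

*Proof.* If $H$ is the common Hessian, both partners in a trade gain exactly $\alpha|d_e|^2-\frac{\alpha^2}2d_e^THd_e$. So the difference between the total costs of the two sides is conserved. Let $\Delta$ be the difference of two possible values of $F(X^\infty)$, and let $i,j$ be the deleted agents. Conservation gives $\Delta_i-\Delta_j=O(|\Delta_I|)$. Then (4) gives $|\Delta|\le C|\Delta_I|$, so the possible values lie on a Lipschitz graph over $M-2$ coordinates. □

Such instances exist on every connected bipartite network. Take
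$$f_i(x)=\tfrac12|x|^2+\nu\cdot x,\qquad|\nu|=1,\qquad b=\beta\mathbf 1,\tag{14}$$
with $\beta>0$ small, and note that $|X|^2\le6\beta$ on $\mathscr L$. On a star, the coordinator then receives exactly half of the total gain in every run. This is an exact counterpart of the coordinator's advantage observed in [2, Figure 5].

**Proposition 2.** *Take the costs (14) on a triangle with uniform sampling and sufficiently small $\beta$. For $1\le L\le3/2$ and every start in $\mathscr L$, the law of $\Phi_\omega(X)$ is carried by a set of Hausdorff dimension less than $1.96$, and so is singular in $\mathbb R^2$. For every sufficiently large $L$ and almost every start in $\mathscr L$, it has a density.*

*Proof.* At $P=0$ the $N_e$ are orthogonal projections with sum $\frac32\mathrm{Id}$ on $\mathscr Y$. Therefore
$$\sum_e|\ell_e(y)|^2=\tfrac34|y|^2,\qquad\mathbb E|A_ey|^2=\big(1-\alpha+\tfrac{\alpha^2}2\big)|y|^2\le\tfrac59|y|^2\quad\big(\tfrac23\le\alpha\le1\big).$$
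Let $y_i=\Pi(\nu_i-\frac13\sum_j\nu_j)$, where $\nu_i=g_i/|g_i|$. As $X\to0$, we have $d_e(X)=\frac12(\nu_i-\nu_j)+o(r)=\ell_e(y)+o(r)$. Hence $d_{e'}(T_eX)=\ell_{e'}(A_ey)+o(r)$. For small $\beta$, this gives $\mathbb E\,r(T_eX)^2\le0.56\,r(X)^2$ on $\mathscr L$.

By the Borel–Cantelli lemma, almost surely $v(X^n)\le0.57^n$ for all large $n$. By (1), the limit then lies, for all large $n$, in one of $3^n$ fixed balls of radius $0.57^n$. The set of such points has dimension at most $\log3/\log(1/0.57)<1.96$. The last assertion is Theorem 2. □

## 6. Discussion and Concluding Remarks

Under Assumptions 1–3, with small steps and a typical start, the choice of pairs alone makes the outcome continuously random. It is spread over $M-1$ dimensions when the network has an odd cycle, and over at least $M-2$ otherwise.

This bears on the design question in [2]. By strong convexity, an outcome whose total cost is within $t$ of the best individually rational allocation lies within $O(\sqrt t)$ of that allocation. For any fixed sampling probabilities, a sufficiently small step and a non-optimal start, Theorem 1 bounds the probability of such an outcome by $O(t^{(m-\varepsilon)/2})$. In this regime the efficiency loss is almost surely positive.

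Three questions remain open. Our threshold $L_0$ comes from compactness and depends on the costs, the level set, the network and the probabilities, so the transition in Proposition 2 is not located. We do not know whether any non-optimal start must actually be excluded from Theorem 2. We also do not know whether the density is continuous.

## Data Availability

The results are theoretical and rely on no data or numerical experiments.

## References

[1] I. Necoara, Y. Nesterov, and F. Glineur, "Random block coordinate descent methods for linearly constrained optimization over networks," *Journal of Optimization Theory and Applications*, vol. 173, pp. 227–254, 2017.

[2] D. Yu and T. Wang, "A distributed algorithm for large-scale linearly coupled resource allocation problems with selfish agents," *Scientific Programming*, Article ID 9939805, 2021.

[3] H. Uzawa, "On the stability of Edgeworth's barter process," *International Economic Review*, vol. 3, pp. 218–232, 1962.

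[4] A. M. Feldman, "Bilateral trading processes, pairwise optimality, and Pareto optimality," *Review of Economic Studies*, vol. 40, pp. 463–473, 1973.

[5] S. Schecter, "Accessibility of optima in pure exchange economies," *Journal of Mathematical Economics*, vol. 4, pp. 197–216, 1977.

[6] D. Cassese and P. Pin, "Decentralized pure exchange processes on networks," arXiv:1803.08836.

[7] L. L. B. Dognini, "Stochastic non-tâtonnement processes and the attraction principle," arXiv:2509.17248.

[8] A. Camuto, G. Deligiannidis, M. A. Erdogdu, M. Gürbüzbalaban, U. Şimşekli, and L. Zhu, "Fractal structure and generalization properties of stochastic optimization algorithms," arXiv:2106.04881.

[9] B. Solomyak, "On the random series $\sum\pm\lambda^n$ (an Erdős problem)," *Annals of Mathematics*, vol. 142, pp. 611–625, 1995.

[10] P. Erdős, "On a family of symmetric Bernoulli convolutions," *American Journal of Mathematics*, vol. 61, pp. 974–976, 1939.

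[11] E. Lindenstrauss and P. P. Varjú, "Random walks in the group of Euclidean isometries and self-similar measures," *Duke Mathematical Journal*, vol. 165, pp. 1061–1127, 2016.

[12] S. Kittle and C. Kogler, "On absolute continuity of inhomogeneous and contracting on average self-similar measures," arXiv:2409.18936.

[13] A. Algom, F. Rodriguez Hertz, and Z. Wang, "Absolutely continuous convolutions and projections of fractal measures," arXiv:2609.36035.

[14] P. Diaconis and R. Hough, "Random walk on unipotent matrix groups," *Annales Scientifiques de l'École Normale Supérieure*, vol. 54, pp. 587–625, 2021.

[15] B. H. Neumann and T. Taylor, "Subsemigroups of nilpotent groups," *Proceedings of the Royal Society A*, vol. 274, pp. 1–4, 1963.

[16] Y. Peres and W. Schlag, "Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions," *Duke Mathematical Journal*, vol. 102, pp. 193–251, 2000.

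[17] M. Tsujii, "Fat solenoidal attractors," *Nonlinearity*, vol. 14, pp. 1011–1027, 2001.

[18] G. Hochschild and J.-P. Serre, "Cohomology of Lie algebras," *Annals of Mathematics*, vol. 57, pp. 591–603, 1953.

[19] C. G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 5, pp. 210–216, 1966.
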